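# The Optimal Rate of Social Learning with Revealers: General Signals and Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents who act in sequence can herd on a wrong action forever. Peres, Rácz, Sly and Stuhl showed that this is repaired if agent $t$ secretly ignores the history with probability $p_t$. For two states and a symmetric binary signal, they found the best achievable error probability, $\kappa/t$. We solve this problem for two states with general signals, and for any number of exchangeable states, whenever the log-likelihood ratios have tail indices $\gamma\neq1$. As the tails grow heavier, the information measure that governs $\kappa$ moves from a Chernoff information to a Kullback–Leibler divergence. Once $\gamma<1$, the constant drops to zero and exploration is unnecessary. Without symmetry, the optimal rate is $\Theta(1/t)$ for any number of states and all light-tailed signals. For arbitrary finite signal alphabets we determine $\kappa$ within a factor of two, and exactly under an explicit condition.

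## 1 Introduction

Sequential social learning is a basic model of how greedy decision makers aggregate information [2, 4, 5]. Each agent sees a private signal and the actions of her predecessors, and then guesses an unknown state. Once the public evidence is strong enough, agents disregard their signals and their actions carry no further information. A natural remedy, analogous to $\varepsilon_t$-greedy exploration in bandits [1], is to let a vanishing fraction of *revealers* act on their signals alone. Revealers supply information but make mistakes, so their frequency must be tuned. Peres, Rácz, Sly and Stuhl [11] found the optimal frequency and the optimal error.

However, their solution covers one signal structure: two states and a symmetric binary signal. To our knowledge the general problem has remained open, and it poses three further difficulties. With unbounded signals, Bayesian agents never stop deviating, so two sources of exploration interact. Since revealers are anonymous, a Bayesian deviation can obscure a revealer's. With three or more states, the information available about two states depends on which third state the crowd follows.

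We handle these effects with sums of concave potentials in the likelihood vector. For the converse, we construct a change of measure that keeps the public belief close to the level at which Bayesian deviations become negligible.

Our **contributions** are as follows. **(i) Limits:** a lower bound on the error of every schedule, for any number of states (Section 4). **(ii) Guarantees:** the exact error exponent of the schedule $c/t$ for two states or exchangeable states, and an $O(1/t)$ guarantee in every model (Section 5). **(iii) Optimal constant:** a formula for $\kappa$ in these two classes, with a discontinuous transition at tail index one (Section 6). **(iv) Asymmetric models:** two-sided bounds on $\kappa$ for every finite alphabet, with a condition for equality (Section 6). All proofs are in the Appendix.

## 2 Related work

Cascades were introduced in [2, 4], and Bernardo and Welch [3] studied the social value of agents who overweight their own signals. The closest work is [11]. For two states and a symmetric binary signal with likelihood ratio $x>1$, it proves that the optimal constant is

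$$\kappa_0(x)=\frac1{1+z(\log z-1)},\qquad z=\frac{x-1}{\log x}. \tag{1}$$

We take the model, the criterion and the schedule $c/t$ from [11]. The use of fractional moments of the public likelihood ratio also goes back to that paper, and originally to Chernoff [7]. Huleihel and Shayevitz [9] analyze the binary model with misspecified revealing probabilities, and [13] breaks cascades by letting agents ask questions.

Without revealers, unbounded signals give eventual learning [14], whose speed is studied in [8, 12]. Our threshold $\gamma=1$ agrees with the efficiency threshold of Rosenberg and Vieille [12]. Brandl, Huang and Jain [6] show that disclosure policies and a finite transfer budget cannot restore efficiency. For independent observations, the error exponent among many hypotheses is the smallest pairwise Chernoff information [10]. That theorem does not apply here, because the experiment changes with the current belief.

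## 3 Problem setup

**The sequential protocol.** The state $\theta$ is uniform on $[k]$. Given $\theta$, the signals $X_1,X_2,\dots$ are i.i.d. with law $\mu_\theta$ and density $\varphi_\theta>0$. A *schedule* is a deterministic, publicly known sequence $(p_t)$. Agent $t$ is independently a revealer with probability $p_t$, and only she knows whether she is.

A revealer chooses an action $A_t\in\arg\max_a\varphi_a(X_t)$, breaking ties uniformly. A Bayesian chooses a most probable state given $A_1,\dots,A_{t-1},X_t$, breaking ties by any deterministic rule.

**Assumptions on the signals.** Let $Q_\theta(a)$ be the probability that a revealer chooses $a$ in state $\theta$. We assume $Q_a(a)>Q_\theta(a)$ for $\theta\ne a$. All entries of $Q$ are then positive. Put

$$G_{ij}(x)=\mu_j(\varphi_j\ge e^x\varphi_i),\qquad G_i=\max_{j\ne i}G_{ij}.$$

We assume that the *tail indices*

$$\gamma_i=\lim_{x\to\infty}\frac{-\log G_i(x)}{x}\in(0,\infty]$$

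exist, and write $w_i=1/\gamma_i$. Bounded likelihood ratios and Gaussian location signals both have $w_i=0$.

A model is *exchangeable* if the law of the private posterior vector is invariant under permutations of its coordinates. It is *balanced* if it is exchangeable or has $k=2$. In a balanced model with distinct signal laws, the assumption on $Q$ holds automatically.

**Evaluation metrics.** Let $\bar e=\frac1k\sum_\theta(1-Q_\theta(\theta))$ be a revealer's error probability, and let $B_t$ be that of a Bayesian at time $t$. Define

$$E_t=\mathbb P(A_t\ne\theta)=p_t\bar e+(1-p_t)B_t,\qquad \kappa=\inf_{(p_t)}\limsup_{t\to\infty}tE_t. \tag{2}$$

## 4 The limits of exploration

While the crowd follows action $i$, a revealer is visible only when she chooses another action. Accordingly, for $\lambda\in[0,1]$ define

$$g_\lambda(x,y)=(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda,\qquad F_{ij}(\lambda)=\sum_{a\ne i}g_\lambda\big(Q_i(a),Q_j(a)\big),$$

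and

$$\Psi(c)=\min_i\ \max_{j\ne i}\ \max_{\lambda\in[0,1]}\big\{cF_{ij}(\lambda)+(1-\lambda)w_i\big\}.$$

**Theorem 1 (Lower bound for every schedule).** In every model, if $\limsup_t tp_t\le c<\infty$, then

$$B_t\ge t^{-\Psi(c)-o(1)}.$$

**Corollary 1 (The $1/t$ barrier).** If $\gamma_i>1$ for some $i$, then $\kappa\ge\bar e(1-w_i)>0$.

**Remark 1 (The two terms).** Bayesian deviations from $i$ become negligible when the public log-odds in favor of $i$ exceed $w_i\log t$. The term $(1-\lambda)w_i$ accounts for the evidence that Bayesians generate up to that level. The term $cF_{ij}(\lambda)$ accounts for the revealers.

The proofs are in Appendix A.

## 5 The harmonic schedule and its guarantees

Throughout this section, $p_t=\min(1/2,c/t)$ with $c\ge0$.

**Theorem 2 (Guarantee in every model).** Let

$$J_0=\max_{1/2\le\lambda<1}\ \min_{i\ne j}g_\lambda\big(Q_i(j),Q_j(j)\big)>0.$$

Then $B_t\le t^{-cJ_0+o(1)}$. In particular, $\kappa\le\bar e/J_0$.

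Together with Corollary 1, this shows that the optimal rate is $\Theta(1/t)$ for any number of states, as soon as one tail index exceeds one.

**Theorem 3 (Exact exponent).** In every balanced model,

$$B_t=t^{-\Psi(c)+o(1)}.$$

In a balanced model, $q_i^+=Q_j(j)$ and $q_i^-=Q_i(j)$ do not depend on $j\neq i$. Hence $F_{ij}=f_i$, where

$$f_i(\lambda)=g_\lambda(q_i^-,q_i^+).$$

**Remark 2 (A little exploration does not help).** If $cf_i'(0)\le w_i$ for every $i$, concavity gives $\Psi(c)=\Psi(0)$. Revealers improve the exponent only when they produce evidence faster than Bayesians already do.

The proofs are in Appendix B.

## 6 The optimal constant

**Theorem 4 (Optimal rate and phase transition).** Consider a balanced model with $\gamma_i\ne1$ for all $i$.

1. If some $\gamma_i>1$, then
$$\kappa=\bar e\,c^*,\qquad c^*=\max_{i:\,\gamma_i>1}\ \min_{0<\lambda<1}\frac{1-(1-\lambda)/\gamma_i}{f_i(\lambda)}. \tag{3}$$
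For every $c>c^*$, the harmonic schedule has $tE_t\to\bar ec$.

2. If all $\gamma_i<1$, then $\kappa=0$. Using no revealers gives $E_t=t^{-\min_iw_i+o(1)}$, and no schedule achieves $E_t=O(t^{-s})$ with $s>\min_iw_i$.

**Remark 3 (From Chernoff to Kullback–Leibler).** Fix $q_i^\pm$. At $\gamma_i=\infty$, the minimum in (3) is $1/\max f_i$. This is the inverse Chernoff information between Poisson laws with means $q_i^-$ and $q_i^+$. As $\gamma_i\downarrow1$, the minimum decreases to $1/f_i'(0)$, the inverse Kullback–Leibler divergence. This limit is positive, so the transition to $\kappa=0$ is discontinuous.

For finite alphabets we can drop symmetry. Put

$$J=\min_{i\ne j}\max_\lambda F_{ij}(\lambda),\qquad J_{1/2}=\min_{i\ne j}F_{ij}(1/2),\qquad \Lambda=\max_{i,j,a}\frac{Q_i(a)}{Q_j(a)}.$$

**Theorem 5 (Arbitrary finite alphabets).** For any $k$ and any finite signal alphabet,

$$\frac{\bar e}{J}\le\kappa\le\frac{\bar e}{J_{1/2}}\le\min\big(2,\sqrt\Lambda\big)\frac{\bar e}{J}.$$

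Moreover, $\kappa=\bar e/J$ if, for all distinct $i,j,l$ and all $\lambda\in[0,1]$,

$$g_\lambda\big(Q_i(l),Q_j(l)\big)\le g_\lambda\big(Q_i(i),Q_j(i)\big). \tag{4}$$

Condition (4) says that no third action separates two states better than their own actions do. The proofs are in Appendix C.

## 7 Examples

**Urns with $k$ colors.** Suppose the signal shows the true state $x>1$ times as often as each other state. Then $\bar e=(k-1)q^-$, and (3) gives $\kappa=(k-1)\kappa_0(x)$. The case $k=2$ is the theorem of [11].

**Gaussian signals.** Let $X_t\sim N(m\mathbf e_\theta,I_k)$ with $m>0$. Then

$$q^+=\int\Phi'(y-m)\Phi(y)^{k-1}dy,\qquad q^-=\frac{1-q^+}{k-1},$$

and $\kappa=(k-1)\kappa_0(q^+/q^-)$. Without revealers, the error is only $t^{-o(1)}$.

**Beta signals.** The pair $\mathrm{Beta}(\gamma+1,\gamma)$ and $\mathrm{Beta}(\gamma,\gamma+1)$ has tail index $\gamma$. For $\gamma=2$ we have $q^+=11/16$, and the error without revealers is $t^{-1/2+o(1)}$. Formula (3) gives $\kappa\approx6.35$. A binary signal of the same accuracy has $\kappa_0(11/5)\approx8.53$.

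## 8 Conclusion

We have determined the optimal use of anonymous, history-independent exploration for general two-state and exchangeable signals. Two cases remain open. One is the constant at the critical index $\gamma=1$. The other is the exact constant for non-exchangeable models with $k\ge3$, outside the finite-alphabet condition (4). There we prove only the bounds in Corollary 1 and Theorems 2 and 5.

## Organization of the Appendix

- **Appendix A** sets up the notation and proves the lower bound.
- **Appendix B** develops the potentials and proves Theorems 2 and 3.
- **Appendix C** proves Theorems 4 and 5.

Constants may depend on the model and on fixed parameters, but not on the round or the history.

## A Deferred Proofs for Section 4

### A.1 Notation and basic identities

We consider only action histories $h$ of positive probability. These are the same in every state. Let $L_\theta(h)=\mathbb P(h\mid\theta)$, and let $L_{(1)}\ge L_{(2)}$ be the two largest coordinates of $L$. The corresponding states are the *leader* and the *runner-up*.

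Given $h$, let $\beta_\theta(a)$ be the probability that the next agent, if Bayesian, chooses $a$ in state $\theta$. With $p$ the current revealing probability, the next action has law

$$u_\theta(a)=pQ_\theta(a)+(1-p)\beta_\theta(a).$$

A Bayesian maximizes $L_a\varphi_a$, so

$$L_a\beta_a(a)\ge L_i\beta_i(a)\qquad\text{for all }a,i. \tag{5}$$

Let $R_t=\sum_{|h|=t}L_{(2)}(h)$. We have

$$B_{t+1}=\frac1k\sum_{|h|=t}\int\Big(\sum_\theta L_\theta\varphi_\theta-\max_\theta L_\theta\varphi_\theta\Big),$$

and therefore

$$\frac{R_t}{k}\int\min_\theta\varphi_\theta\ \le\ B_{t+1}\ \le\ R_t. \tag{6}$$

It thus suffices to estimate $R_t$.

Write $d(r\|x)=r\log(r/x)-r+x\ge0$. For a probability vector $\omega$,

$$\sum_\theta\omega_\theta x_\theta-\prod_\theta x_\theta^{\omega_\theta}=\min_{r\ge0}\sum_\theta\omega_\theta\,d(r\|x_\theta), \tag{7}$$

with the minimum at the weighted geometric mean.

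For fixed $i$ and a positive vector $r=(r_a)_{a\ne i}$, put

$$K_\theta(r)=\sum_{a\ne i}d(r_a\|Q_\theta(a)).$$

At $r_a=Q_i(a)^{1-\lambda}Q_j(a)^\lambda$, direct calculation gives

$$K_j(r)-K_i(r)=F_{ij}'(\lambda),\qquad K_i(r)=F_{ij}(\lambda)-\lambda F_{ij}'(\lambda). \tag{8}$$

Each $F_{ij}$ is strictly concave and vanishes at $0$ and $1$.

### A.2 Proof of Theorem 1

Fix $i$ and $w>w_i$. Since $\Psi$ is continuous, we may enlarge $c$ slightly and assume that $c>0$ and $p_t\le c/t$ for large $t$. Put

$$\ell_j=\log(L_i/L_j),\qquad m=\min_{j\ne i}\ell_j.$$

We always have $L_{(2)}\ge L_ie^{-\max(m,0)}$. If $m$ is bounded above over all histories, then $R_t$ is bounded away from zero and we are done. Otherwise there are histories with arbitrarily large $m$, and their lengths tend to infinity. We start from such a history $h_{t_0}$, with both $m$ and $t_0$ large.

**Step 1: The change of measure.** For each $j\ne i$, let $\lambda_j$ maximize $cF_{ij}(\lambda)+(1-\lambda)w$, and call the maximum $\psi_j$. Put $r^j_a=Q_i(a)^{1-\lambda_j}Q_j(a)^{\lambda_j}$.

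Either $cF'_{ij}(\lambda_j)=w$, or $\lambda_j=0$ and $0<cF_{ij}'(0)\le w$. In both cases (8) gives

$$0\le c\big(K_j(r^j)-K_i(r^j)\big)\le w,\qquad cK_i(r^j)+w=\psi_j. \tag{9}$$

Call round $t$ *calm* if $m(h_{t-1})\ge w\log t$. For $a\ne i$ and $x>0$, splitting according to whether $\varphi_\theta\ge\varphi_a$ shows that

$$\mu_\theta(\varphi_a\ge e^x\varphi_i)\le2G_i(x).$$

Hence there is $\sigma\in(0,1/2]$ such that $\beta_\theta(a)\le t^{-1-2\sigma}$ in every calm round $t>t_0$, for all $\theta$ and $a\ne i$.

Define a law $\mathbb Q$ on continuations of $h_{t_0}$ as follows.

- In a round that is not calm, draw the action from $u_i$.
- At the start of each maximal run of calm rounds, choose a *target* $j$ that minimizes $\ell_j$.
- During that run, choose each $a\ne i$ with probability $r_a^j\,p_t\mathbf 1\{p_t\ge t^{-1-\sigma}\}$, and choose $i$ otherwise.

**Step 2: Likelihood increments.** Let

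$$\xi_{t,\theta}=\log\frac{\mathbb Q(A_t\mid h_{t-1})}{u_\theta(A_t)}.$$

Then $\ell_j$ increases by $\xi_{t,j}-\xi_{t,i}$ in round $t$, and $\xi_{t,i}=0$ in rounds that are not calm. In a calm round with target $j$,

$$\xi_{t,\theta}=\begin{cases}\log\big(r^j_a/Q_\theta(a)\big)+O(t^{-\sigma}),&A_t=a\ne i,\\[2pt] p_t\sum_{a\ne i}\big(Q_\theta(a)-r_a^j\big)+O(t^{-1-\sigma}),&A_t=i.\end{cases}$$

Its conditional mean is therefore $p_tK_\theta(r^j)+O(t^{-1-\sigma})$, and its conditional second moment is $O(1/t)$.

Since $\sum_t 1/(t\log^2t)<\infty$, the martingale convergence theorem and Kronecker's lemma apply. The centered sums of $\xi_{s,\theta}$ over calm rounds $s\le t$ are $o(\log t)$, $\mathbb Q$-almost surely.

**Step 3: State $i$ remains the leader.** Let $Y_t=\sum_{j\ne i}e^{-\ell_j(h_t)}$. Its conditional mean is unchanged in a round that is not calm. In a calm round it grows by a factor of at most $1+C/t$, and $Y_{t-1}\le kt^{-w}$. Thus

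$$Y_t+Ck\sum_{s>t}s^{-1-w}$$

is a nonnegative supermartingale. Choose $h_{t_0}$ so that its initial value is at most $1/2$. By Ville's inequality, the event $\mathcal S$ that $i$ is always the unique leader has $\mathbb Q(\mathcal S)\ge1/2$.

**Step 4: Upward jumps are bounded.** Suppose $i$ is the unique leader and $p\le1/2$. There are three cases for the next action $a$.

- If $a=i$, note that a Bayesian chooses $i$ whenever $\varphi_i$ is maximal. So $u_j(i)\ge Q_j(i)$ for every $j$.
- If $a\ne i$ and $\beta_i(a)\le p$, then $u_i(a)/u_j(a)\le2/Q_j(a)$ for every $j$.
- If $a\neq i$ and $\beta_i(a)>p$, then $u_i(a)\le2\beta_i(a)$ and $u_a(a)\ge\beta_a(a)/2$. By (5), the new value of $\ell_a$ is at most $\log4$.

In each case, $m$ increases by at most a constant.

**Step 5: Conclusion.** Work on $\mathcal S$. Let $s\in(t_0,t]$ be the last round that is not calm, with $s=t_0$ if there is none. Step 4 gives $m(h_s)\le w\log s+O(1)$. Following the target of the subsequent run, Step 2 and (9) give

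$$m(h_t)\le w\log s+w\log(t/s)+o(\log t)=(w+o(1))\log t.$$

Step 2 also gives

$$\log\frac{\mathbb Q(h_t)}{L_i(h_t)}\le\Big(c\max_jK_i(r^j)+o(1)\Big)\log t.$$

By (9), $L_{(2)}(h_t)/\mathbb Q(h_t)\ge t^{-\max_j\psi_j-o(1)}$ almost surely on $\mathcal S$. Therefore

$$R_t\ge\mathbb E_{\mathbb Q}\frac{L_{(2)}(h_t)}{\mathbb Q(h_t)}\ge t^{-\max_j\psi_j-o(1)}.$$

Let $w\downarrow w_i$, minimize over $i$, and apply (6). ∎

### A.3 Proof of Corollary 1

Suppose $\limsup tE_t<\bar e(1-w_i)$. By (2), $c=\limsup tp_t<1-w_i$. Since $F_{ij}\le1$, we have $\Psi(c)\le c+w_i<1$. Theorem 1 then gives $tE_t\to\infty$, a contradiction. ∎

## B Deferred Proofs for Section 5

### B.1 Potentials

Throughout, $p\le1/2$. For a function $V$ of the likelihood vector, let $TV(h)=\sum_aV(L(ha))$. A *monomial* is a function $Z=\prod_\theta L_\theta^{\omega_\theta}$, where $\omega$ is a probability vector. It satisfies

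$$TZ=(1-D)Z,\qquad D=\sum_a\Big(\sum_\theta\omega_\theta u_\theta(a)-\prod_\theta u_\theta(a)^{\omega_\theta}\Big). \tag{10}$$

Every summand of $D$ is nonnegative. If $V$ is a minimum of monomials, then $TV\le(1-D)V$, where $D$ belongs to any monomial that attains the minimum at $h$.

Concavity in $\lambda$ gives

$$g_\lambda(x,y)\ge\min(\lambda,1-\lambda)\big(\sqrt x-\sqrt y\big)^2. \tag{11}$$

**Lemma 1 (Strong deviations do not hide revealers).** Let $0<q^-<q^+$ and $0<\lambda<1$. There is $\rho\in(1,q^+/q^-)$ such that

$$g_\lambda(pq^-+x,\ pq^++y)\ge p\,g_\lambda(q^-,q^+)\qquad\text{whenever }y\ge\rho x\ge0.$$

*Proof.* Let $(d_1,d_2)$ be the gradient of $g_\lambda$ at $(q^-,q^+)$. Convexity and homogeneity give $g_\lambda(X,Y)\ge d_1X+d_2Y$. Also $d_2>0$ and $d_1q^-+d_2q^+=g_\lambda(q^-,q^+)>0$. So $d_1+\rho d_2\ge0$ for $\rho$ slightly below $q^+/q^-$. ∎

Given an exponent $\lambda$ for each ordered pair $(i,j)$, let $\rho_{ij}$ come from Lemma 1 applied to $(Q_i(j),Q_j(j))$. A history with leader $i$ is *contested* if $L_i\le\rho_{ij}L_j$ for some $j\ne i$. At an uncontested history, (5) and Lemma 1 give

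$$g_\lambda\big(u_i(j),u_j(j)\big)\ge p\,g_\lambda\big(Q_i(j),Q_j(j)\big)\qquad\text{for all }j\ne i. \tag{12}$$

**Lemma 2 (Information supplied by Bayesians).** Let $i$ be the leader. There are constants $c_0,c_1>0$ with the following properties.

(a) At a contested history, some $a\ne i$ satisfies

$$L_a\ge c_0L_i,\qquad u_a(a)-u_i(a)\ge c_0. \tag{13}$$

(b) Let $j$ be the runner-up, put $m=\log(L_i/L_j)$, and suppose $G_{ij}(2)>0$. Then some $a\ne i$ satisfies

$$\Big(\sqrt{u_a(a)}-\sqrt{u_i(a)}\Big)^2\ge c_1\frac{L_j}{L_a}G_{ij}(m+1).$$

*Proof.* For every $j\ne i$,

$$\sum_{a\ne i}\big(L_a\beta_a(a)-L_i\beta_i(a)\big)=\int\big(\max_\theta L_\theta\varphi_\theta-L_i\varphi_i\big)\ge I:=\int(L_j\varphi_j-L_i\varphi_i)_+.$$

Choose $a$ whose summand is at least $I/k$. Since $L_a\le L_i$ and $Q_a(a)>Q_i(a)$,

$$L_a\ge\frac Ik,\qquad \Delta:=u_a(a)-u_i(a)\ge\frac{I}{2kL_a}.$$

For (a), take $j$ with $L_i\le\rho_{ij}L_j$ and integrate against the revealer's rule for action $j$. This gives

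$$I\ge L_jQ_j(j)-L_iQ_i(j)\ge L_i\big(Q_j(j)/\rho_{ij}-Q_i(j)\big),$$

and the last factor is a positive constant.

For (b), we have $I\ge L_jG_{ij}(m+1)/2$ and

$$\Big(\sqrt{u_a(a)}-\sqrt{u_i(a)}\Big)^2\ge\frac\Delta4\Big(1-\frac{u_i(a)}{u_a(a)}\Big).$$

It remains to bound the last factor below. If $m\ge1$, then (5) gives $u_i(a)/u_a(a)\le\max\{1/e,\,Q_i(a)/Q_a(a)\}<1$. If $m<1$, the factor is at least $\Delta\ge G_{ij}(2)/(4k)$. ∎

Call $V$ a *standard potential* if it is a finite positive combination of minima of finitely many monomials, and includes a pair term for each $\{i,j\}$. A pair term is a minimum of monomials $L_i^{1-\lambda}L_j^\lambda$ with $0<\lambda<1$. Such a $V$ satisfies $L_{(2)}/C\le V\le CL_{(1)}$.

**Lemma 3 (Reduction).** Let $V$ be standard and fix $c_0>0$. Suppose $TV\le(1-Kp)V$ at every history where no $a$ satisfies (13). Then the harmonic schedule has $R_t=O(t^{-cK})$.

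*Proof.* If (13) holds, the pair term for $\{i,a\}$ is a constant fraction of $V$. By (10) and (11), it contracts by a constant factor. So for large $t$, every history satisfies $TV\le(1-Kp_t)V$. Sum over histories and iterate. ∎

### B.2 Proof of Theorem 2

Let $\lambda\in[1/2,1)$ attain $J_0$. For $S\subseteq[k]$ with $|S|\ge2$, put $N_S=1-\lambda+(|S|-1)\lambda$ and

$$V_S=\min_{l\in S}\Big(L_l^{1-\lambda}\prod_{j\in S\setminus\{l\}}L_j^\lambda\Big)^{1/N_S}.$$

Since $\lambda\ge1/2$, the minimum is attained at the most likely state of $S$.

Fix $\varepsilon>0$ and let $\zeta=\min(1-\lambda,1/k)$. Define

$$W_2=1,\qquad W_{n+1}=(W_n/\varepsilon)^{(1+\zeta)/\zeta},\qquad V=\sum_SW_{|S|}V_S.$$

This is a standard potential. Consider an uncontested history with leader $i$.

**Step 1: Sets containing the leader contract.** Let $i\in S$. For each $j\in S\setminus\{i\}$, apply (7) to the summand of (10) for action $j$, and discard all states other than $i$ and $j$. With (12), this gives

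$$D\ge\frac1{N_S}\sum_{j\in S\setminus\{i\}}g_\lambda\big(u_i(j),u_j(j)\big)\ge\frac{|S|-1}{N_S}\,pJ_0\ge pJ_0.$$

**Step 2: Other sets are negligible.** Let $i\notin S$. Let $j$ be the most likely state of $S$, and put $L_{\min}=\min_{l\in S}L_l$ and $x=L_{\min}/L_i$. The least likely state of $S$ has exponent at least $1/k$ in $V_S$, so

$$\frac{V_S}{V_{\{i,j\}}}\le\Big(\frac{L_j}{L_i}\Big)^{1-\lambda}\Big(\frac{L_{\min}}{L_j}\Big)^{1/k}\le x^\zeta.$$

Also $V_{S\cup\{i\}}\ge L_{\min}\ge xV_S$. Eliminating $x$ gives

$$V_S^{1+\zeta}\le V_{\{i,j\}}V_{S\cup\{i\}}^\zeta\le V^{1+\zeta}\,W_{|S|+1}^{-\zeta}.$$

Hence $W_{|S|}V_S\le\varepsilon V$.

**Step 3: Conclusion.** No term increases under $T$, so

$$TV\le\big(1-(1-2^k\varepsilon)J_0p\big)V.$$

Apply Lemmas 2(a) and 3, and let $\varepsilon\downarrow0$. For $c>1/J_0$ we obtain $tB_t\to0$, so $tE_t\to\bar ec$. ∎

### B.3 Proof of Theorem 3

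Theorem 1 supplies the lower bound. For the upper bound we distinguish two cases.

**Case 1: All $w_i=0$.** Here $\Psi(c)=c\min_i\max f_i$. The logarithmic mean exceeds the geometric mean, so $f_i'(1/2)>0$. The maximizer $\lambda_i$ of $f_i$ therefore exceeds $1/2$. For exchangeable models, Theorem 2 now gives the result.

For $k=2$, use

$$V=\min\big(L_1^{1-\lambda_1}L_2^{\lambda_1},\ L_2^{1-\lambda_2}L_1^{\lambda_2}\big).$$

Since $\lambda_1+\lambda_2>1$, the $i$-th monomial attains the minimum when $i$ leads. Apply (12) and Lemmas 2(a) and 3.

**Case 2: Some $w_i>0$.** Fix a small $\varepsilon>0$. In exchangeable models, all choices below are the same for every $i$.

**Step 1: The potential.** Choose $\lambda_i\in(0,1)$ and $v_i$ so that

$$cf_i(\lambda_i)+(1-\lambda_i)v_i\ge\Psi(c)-\varepsilon,$$

with $0<v_i<w_i$ if $w_i>0$, and $v_i=0$ otherwise.

If $w_i>0$, set $\alpha_i=(1-\lambda_i)v_i$. If $w_i=0$, then $k=2$, and we choose $0<\alpha_i<\min(\varepsilon,\alpha_{3-i})$. Take $\eta>0$ with $\eta<\min(\lambda_i,1-\lambda_i)$ and $\eta v_i<\alpha_j$ for all $i,j$. Define

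$$Z_{ij}=\min\big(L_i^{1-\lambda_i}L_j^{\lambda_i},\ L_i^{1-\eta}L_j^\eta\big),\qquad V_t=\sum_i\sum_{j\ne i}t^{-\alpha_i}Z_{ij}.$$

When $i$ leads, the first monomial attains $Z_{ij}$. Moreover, for every $j\ne i$ and $l\ne j$,

$$Z_{jl}\le L_j^{1-\eta}L_i^\eta=Z_{ij}\,(L_j/L_i)^{1-\eta-\lambda_i}. \tag{14}$$

Consider a history of length $t$ with leader $i$ and gap $m=\log(L_{(1)}/L_{(2)})$. If $w_i>0$, say that it is in the *core* when $m<v_i\log t$. If $w_i=0$, say that it is in the core when it is contested. All claims below are for large $t$.

**Step 2: Outside the core.** The history is uncontested, so (12) gives

$$TZ_{ij}\le\big(1-pf_i(\lambda_i)\big)Z_{ij}\qquad\text{for all }j\ne i.$$

By (14), the terms of $V_t$ whose first index is not $i$ make up a fraction at most

$$k\max_{j\neq i}t^{\alpha_i-\alpha_j-(1-\eta-\lambda_i)v_i}=o(1).$$

Indeed, the exponent is $\eta v_i-\alpha_j<0$ if $w_i>0$, and $\alpha_i-\alpha_j<0$ if $w_i=0$. Including the decrease of the weight $t^{-\alpha_i}$, we get

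$$TV_{t+1}\le\Big(1-\frac{\Psi(c)-2\varepsilon}{t}\Big)V_t. \tag{15}$$

**Step 3: Inside the core.** We claim that for some $\delta\in(0,1)$,

$$TV_{t+1}\le(1-t^{-1+\delta})V_t. \tag{16}$$

If $w_i>0$, then $G_i(m+1)\ge t^{-v_i/w_i-o(1)}$, and $v_i/w_i<1$.

For $k=2$, both terms of $V_t$ are pair terms for $\{1,2\}$, with exponents in $[\eta,1-\eta]$. By (11), both contract as required. We use Lemma 2(b) when $w_i>0$ and Lemma 2(a) when $w_i=0$.

For an exchangeable model, let $j$ be the runner-up and take $a$ from Lemma 2(b). Since $L_a\le L_j$, we have $Z_{ia}/L_a\ge Z_{ij}/L_j$. Thus

$$Z_{ia}-TZ_{ia}\ge\eta c_1G_i(m+1)\,Z_{ij}.$$

All weights are equal, and $Z_{ij}$ is the largest term by (14). This proves (16).

Together, (15) and (16) give

$$\sum_{|h|=t}V_t(h)=O\big(t^{-\Psi(c)+2\varepsilon}\big).$$

**Step 4: From the potential to the error.** Let $H=\sum_\theta L_\theta-L_{(1)}$. It is a minimum of linear functions, so $TH\le H$. Also $L_{(2)}\le H\le kL_{(2)}$.

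Stop each history at the first time $\tau\in[\lceil t/2\rceil,t]$ at which it is outside the core, or at $t$ if there is no such time. Then $R_t$ is at most the sum of $H$ over the stopped histories. At any history with leader $i$ and runner-up $j$,

$$H\le kZ_{ij}e^{-(1-\lambda_i)m}.$$

For a history stopped outside the core, this gives $H\le kt^\varepsilon V_\tau$. Since $TV_{s+1}\le V_s$, these histories contribute $O(t^{-\Psi(c)+3\varepsilon})$.

For a history that stays in the core, $H\le kt^{\max_i\alpha_i}V_t$. By (16), the sum of $V_t$ over such histories is $O(e^{-t^\delta/3})$.

Let $\varepsilon\downarrow0$ and apply (6). ∎

## C Deferred Proofs for Section 6

### C.1 Proof of Theorem 4

Let $\Psi_i(c)=\max_\lambda\{cf_i(\lambda)+(1-\lambda)w_i\}$. If $w_i>1$, then $\Psi_i(c)>1$ for every $c$. If $w_i<1$, let $c_i$ be the minimum in (3). Then $\Psi_i(c)<1$ for $c<c_i$, and $\Psi_i(c)>1$ for $c>c_i$. So in part 1, $\Psi(c)-1$ has the sign of $c-c^*$.

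For $c>c^*$, Theorem 3 gives $tB_t\to0$, and hence $tE_t\to\bar ec$. Conversely, suppose $\limsup tE_t<\bar ec^*$. Then $\limsup tp_t<c^*$, so Theorem 1 gives $tE_t\to\infty$, a contradiction.

For part 2, apply Theorem 3 with $c=0$. A schedule with $E_t=O(t^{-s})$ and $s>1$ has $tp_t\to0$. Theorem 1 then forces $s\le\Psi(0)=\min_iw_i$. ∎

### C.2 Proof of Theorem 5

Let $M=\max_{i,j,x}\varphi_j(x)/\varphi_i(x)$.

**Step 1: The lower bound.** Suppose $p_t\le c/t$ for large $t$. Let $(i,j)$ attain $J$, and let $\lambda^*$ maximize $F_{ij}$. Take $\lambda<\lambda^*$ and $r_a=Q_i(a)^{1-\lambda}Q_j(a)^\lambda$. By (8), $K_i(r)<J$, and $K_j(r)\to J$ as $\lambda\uparrow\lambda^*$.

For every $l\ne i$ and $s\in[0,1]$, (7) gives

$$(1-s)K_i(r)+sK_l(r)\ge F_{il}(s).$$

Since $\max_sF_{il}(s)\ge J>K_i(r)$, it follows that $K_l(r)>K_i(r)$.

As in Appendix A.2, either $R_t$ is bounded away from zero, or we can start from a long history at which every $\ell_l=\log(L_i/L_l)$ is large. From there, let $\mathbb Q$ choose actions independently, giving each $a\ne i$ probability $p_tr_a$.

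While all $\ell_l>\log M$, Bayesians always choose $i$. The increment of $\ell_l$ is then bounded, with mean $p_t(K_l(r)-K_i(r))+O(p_t^2)$ and second moment $O(p_t)$. Hence, for a small constant $\zeta>0$, the process $\sum_{l\ne i}e^{-\zeta\ell_l}$ is a supermartingale until some $\ell_l\le\log M$. By Ville's inequality, with probability at least $1/2$ this never happens.

On that event, the martingale argument in Step 2 of Appendix A.2 gives

$$\log\frac{\mathbb Q(h_t)}{L_j(h_t)}\le\big(cK_j(r)+o(1)\big)\log t.$$

Since $L_{(2)}\ge L_j$ there, letting $\lambda\uparrow\lambda^*$ yields $R_t\ge t^{-cJ-o(1)}$. As in Appendix A.3, this implies $\kappa\ge\bar e/J$.

**Step 2: Reduction to cascades.** Consider an uncontested history with leader $l$. Suppose a Bayesian chooses $a\ne l$ on some signal. Then $L_a\ge L_l/M$, and $\varphi_a>\varphi_l$ on every signal for which she chooses $a$. The alphabet is finite, so (13) holds after decreasing $c_0$.

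By Lemmas 2(a) and 3, we need only consider *cascades*, in which every Bayesian chooses the leader $l$. In such a history, (10) shows that $L_i^{1-\lambda}L_j^\lambda$ has $D\ge pF^{(l)}(\lambda)$. Here, for the pair $(i,j)$,

$$F^{(l)}=\sum_{a\ne l}g^{(a)},\qquad g^{(a)}(\lambda)=g_\lambda\big(Q_i(a),Q_j(a)\big).$$

**Step 3: The bound $\bar e/J_{1/2}$.** Write $b_a(i,j)=g_{1/2}(Q_i(a),Q_j(a))$. Give the pair $\{i,j\}$ the *rank* $\max\{b_i(i,j),b_j(i,j)\}$, and let $n_{ij}$ be the number of pairs of strictly smaller rank. For large $W$, set

$$V=\sum_{i<j}W^{n_{ij}}\sqrt{L_iL_j}.$$

Consider a cascade on $l$. If $b_l(i,j)$ is at most the rank of $\{i,j\}$, then $F^{(l)}(1/2)\ge J_{1/2}$.

Otherwise $l\notin\{i,j\}$. Name the two states so that $Q_j(l)\le Q_i(l)<Q_l(l)$. Then $b_l(l,j)\ge b_l(i,j)$, so $\{l,j\}$ has strictly larger rank than $\{i,j\}$. Also $L_lL_j\ge L_iL_j$. The term of $\{i,j\}$ is therefore at most $V/W$.

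It follows that

$$TV\le\big(1-(1-k^2/W)J_{1/2}\,p\big)V.$$

Applying Lemma 3 and letting $W\to\infty$ gives $\kappa\le\bar e/J_{1/2}$.

**Step 4: Comparing $J$ and $J_{1/2}$.** A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$, so $J\le2J_{1/2}$.

Bounding the second derivative in $\lambda$ gives $g_\lambda(x,y)\le\frac18\max(x,y)\log^2(y/x)$. The inequality between logarithmic and geometric means gives $g_{1/2}(x,y)\ge\frac18\sqrt{xy}\,\log^2(y/x)$. Hence $J\le\sqrt\Lambda\,J_{1/2}$.

**Step 5: Equality under (4).** Fix a pair $(i,j)$. We first find $s\ge s'$ in $(0,1)$ with

$$F^{(i)}(s)\ge J,\qquad F^{(j)}(s')\ge J. \tag{17}$$

Let $s_i$ and $s_j$ maximize $F^{(i)}$ and $F^{(j)}$. Both maxima are at least $J$. If $s_i\ge s_j$, take $s=s_i$ and $s'=s_j$.

Otherwise put $\Delta=F^{(i)}-F^{(j)}=g^{(j)}-g^{(i)}$, which vanishes at $0$ and $1$. The third derivative of $g^{(a)}$ is

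$$-Q_i(a)^{1-\lambda}Q_j(a)^\lambda\log^3\frac{Q_j(a)}{Q_i(a)}.$$

This is negative for $a=j$ and positive for $a=i$, so $\Delta'''<0$. We cannot have $\Delta(s_i)>0>\Delta(s_j)$, since the third divided difference at $0,s_i,s_j,1$ would then be positive. If $\Delta(s_i)\le0$, take $s=s'=s_i$. If $\Delta(s_j)\ge0$, take $s=s'=s_j$. This proves (17).

Now let $V$ be the sum over all pairs of

$$\min\big(L_i^{1-s}L_j^s,\ L_i^{1-s'}L_j^{s'}\big).$$

The first monomial attains the minimum in a cascade on $i$, and the second does so in a cascade on $j$. In a cascade on any other state $l$, condition (4) gives $F^{(l)}\ge\max(F^{(i)},F^{(j)})$, so both monomials have $D\ge pJ$.

Thus $TV\le(1-Jp)V$ in every cascade. Lemma 3 gives $\kappa\le\bar e/J$, which matches Step 1. ∎
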